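# Relational Learning with Part of One Network: Sharp Sampling Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational models describe a whole network, but they are usually fitted to a sample from it. We determine how large that sample must be. Each node of an unknown $N$-node network is kept with probability $p$, and the learner sees only the induced subgraph with its attributes and labels. For every pairwise templated Markov network, we give an explicit estimator that needs neither weak dependence nor bounded degrees. For the Ising model with a binary attribute, we prove three sharp results:

- On sparse networks, consistent learning is possible exactly when the sample size grows faster than $N/\log N$.
- On sparse networks of subpolynomial maximum degree, mean squared error $N^{-1+o(1)}$ is attainable exactly when $p\ge(1-e^{-2\beta})/2$, where $\beta$ is the largest admissible interaction.
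- With degrees at most $2d$, for $d\ge2$, the minimax mean squared error has order $\min\{1,1/(Np^{d+2})\}$.

All lower bounds hold regardless of computational cost.

## 1 Introduction

Xiang and Neville (2011) studied relational learning when the data are a single growing network. One of their reasons for choosing Markov networks was to support learning from subgraphs of a larger, unknown population. Their analysis, however, takes the observed graph itself to follow the model, with bounded degrees and weak dependence.

A sampled subgraph generally does not follow the model. A node whose friends were missed looks isolated, although its label was influenced by them. Shalizi and Rinaldo (2013) showed that this failure of projectivity is the rule for dependent exponential families. Neither standard estimator repairs it. Likelihood would have to sum over an unknown remainder of the graph. Pseudolikelihood needs complete Markov blankets, and the learner generally cannot tell which blankets are complete.

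This leaves a basic question: when can the population parameters be learned from the sample, by any method?

We show that projectivity is unnecessary, and that a vanishing fraction of a sparse network suffices even when degrees are heavy-tailed. We also locate a phase transition in the sampling rate, determined by the interaction strength. Below it, every learner loses a power of $N$. The lower bounds construct populations with different parameters whose unobserved links make the samples look alike. They apply to the model used in the simulations of Xiang and Neville.

Section 2 defines the problem and proves a basic convergence lemma. Section 3 establishes the thresholds, and Section 4 illustrates them. Sections 5 and 6 discuss related work and limitations. Four lemmas are proved in the appendix.

## 2 Model Formulation

### 2.1 Templated Markov Networks

A network is a simple graph on $N$ nodes, with degrees $d_v$ and attributes $x_v$ in a finite set $\mathcal X$. Labels lie in a finite set $\mathcal Y$ and follow

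$$P_\theta(y\mid x)\propto e^{\langle\theta,T(y)\rangle},\qquad T(y)=\sum_v\phi_1(x_v,y_v)+\sum_{vw\in E}\phi_2(x_v,y_v,x_w,y_w).$$

Here $\phi_2$ is symmetric in the two endpoints, and $\theta$ lies in a compact convex set $\Theta$ with nonempty interior.

Let $D_v^{ab}$ be the change in $T$ when the label of $v$ moves from $a$ to $b$. It splits into node and edge terms:

$$D_v^{ab}=D_{v0}^{ab}+\sum_{w\sim v}D_{vw}^{ab}.$$

The *interaction strength* $J_0$ is the maximum of $|\langle\theta,D_{vw}^{ab}\rangle|$ over $\Theta$, labels and attributes.

The *benchmark model* has $\mathcal X=\{1,2\}$, $\mathcal Y=\{\pm1\}$ and

$$P_\theta(y\mid x)\propto\exp\Big(\beta\sum_{vw\in E}y_vy_w+\sum_vh_{x_v}y_v\Big).$$

Its parameter set is a box in the region $\beta>0$, $h_1>0>h_2$, so $J_0=2\beta_{\max}$. This is a reparameterization of the synthetic model of Xiang and Neville.

### 2.2 Sampling and Convergence

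Each node enters the sample $S$ with probability $p$, independently of everything else. The learner knows $N$ and $p$. It sees the induced subgraph up to isomorphism, with attributes and labels. It does not see true degrees.

Some identifiability condition is needed even when $p=1$. Put $Q_v=\sum_{a,b}D_v^{ab}(D_v^{ab})^\top$, and let $\bar Q_v$ be its average over uniformly random labels.

**Definition 1** (Informative network). A node is *light* if it and all its neighbors have degree at most $1/\kappa$. A network is *$\kappa$-informative* if $\sum_{v\text{ light}}\bar Q_v\succeq\kappa NI$.

Define the minimax risk

$$\mathcal R(N,p,\Delta)=\inf_{\hat\theta}\sup_{G,\theta}E|\hat\theta-\theta|^2,$$

where $G$ ranges over $\kappa$-informative networks with mean degree at most $1/\kappa$ and maximum degree at most $\Delta$.

Throughout, $\kappa$ is fixed. Lower bounds take $\kappa$ sufficiently small and $N$ sufficiently large. Positive constants $c,C$ may depend on the template, $\Theta$, $\kappa$ and quantities declared fixed. We write

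$$\bar p=1-p,\qquad N_e=\frac{N^2}{\sum_v(1+d_v)^2}.$$

In the class above, $N_e\ge cN/\Delta$. Also $\mathcal R\ge c/N$, since disjoint copies of one small informative network give an ordinary i.i.d. problem.

**Definition 2** (Balanced rates). Positive functions $K_v^{ab}(\theta)$ of the labels adjacent to $v$ are *balanced* if

$$K_v^{ab}(\theta)=e^{\langle\theta,D_v^{ab}\rangle}K_v^{ba}(\theta).$$

Their estimating function is $\Psi=\sum_v\Psi_v$, where $\Psi_v=\sum_bK_v^{y_vb}D_v^{y_vb}$.

**Lemma 1.** *Take balanced rates on a $\kappa$-informative network, with $K_v^{ab}\ge c$ at light nodes. Suppose that the $\Psi_v$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $\Theta$. Let $\hat\Psi$ be holomorphic there, with $E|\hat\Psi-\Psi|^2\le N^2\varepsilon$ at every point. Then a minimizer $\hat\theta$ of $|\hat\Psi|$ over $\Theta$ has mean squared error at most $C(\varepsilon+1/N_e)$.*

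**Proof.** Let $\theta_0$ be the true parameter, $\delta=\theta-\theta_0$, and $\pi_v$ the true conditional law of $y_v$ given the other labels. Put $\bar\Psi=\sum_vE[\Psi_v\mid y_{-v}]$. Pairing $(a,b)$ with $(b,a)$ gives

$$\bar\Psi(\theta)=\frac12\sum_{v,a,b}\pi_v(a)K_v^{ab}(\theta)\big(1-e^{-\langle\delta,D_v^{ab}\rangle}\big)D_v^{ab}.$$

Hence $\bar\Psi(\theta_0)=0$. Every term has nonnegative inner product with $\delta$, and the light nodes give

$$\langle\delta,\bar\Psi(\theta)\rangle\ge c\sum_{v\text{ light}}\delta^\top Q_v\delta. \tag{1}$$

For light $v$, condition on the labels outside its closed neighborhood. Every labeling inside then has probability at least $c$, so the conditional mean of $Q_v$ dominates $c\bar Q_v$. The deviations from these conditional means are uncorrelated at distance greater than three. A path of length at most three between light nodes uses only nodes of bounded degree, so only $O(N)$ pairs are correlated. By Chebyshev's inequality and (1), with probability at least $1-C/N$,

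$$|\bar\Psi(\theta)|\ge cN|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta. \tag{2}$$

Similarly, the terms $\Psi_v-E[\Psi_v\mid y_{-v}]$ are uncorrelated at distinct nonadjacent nodes. Thus $E|\Psi-\bar\Psi|^2\le CN^2/N_e$ pointwise. Let $Z=\sup_\Theta|\hat\Psi-\bar\Psi|$. The mean value property of holomorphic functions gives $EZ^2\le CN^2(\varepsilon+1/N_e)$. Finally,

$$|\bar\Psi(\hat\theta)|\le|\hat\Psi(\theta_0)|+Z\le2Z.$$

Apply (2), and use the boundedness of $\Theta$ on the exceptional event. □

## 3 Asymptotic Analysis of Estimators

### 3.1 Asymptotic Consistency

Fix $J>J_0$ and set

$$\alpha=\min\Big\{1,\ \frac p{1-p}\coth\frac J2\Big\}.$$

Thus $\alpha=1$ exactly when $p\ge(1-e^{-J})/2$. We first estimate a product from a random subset of its factors, without knowing how many factors there are.

**Lemma 2.** *Fix a closed disk $\mathbb B$ inside the open disk with diameter $(e^{-J},1)$. For each $\tau\in(0,1]$ there is a holomorphic function $\mathcal E$ of finite lists of points in $\mathbb B$ such that*

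$$|\mathcal E|\le C\tau^{\alpha-1},\qquad\Big|E\,\mathcal E\big((t_i)_{i\in S}\big)-\prod_{i=1}^nt_i\Big|\le\tau^\alpha .$$

*Here $S$ keeps each index independently with probability $p$, and $C$ does not depend on $n,p,\tau$.*

**Proof.** The map $\xi(t)=(1+t)/(1-t)$ sends the unit disk to the right half-plane. Put $\xi_0=\coth(J/2)$ and $\xi_p=\bar p/p$. On $\mathbb B$ we have $\operatorname{Re}\xi\ge\xi_0+c$. Also, $|1+(t-1)/p|\le1$ whenever $\operatorname{Re}\xi(t)\ge\xi_p$.

If $\xi_p\le\xi_0+c$, take $\mathcal E=\prod_{i\in S}(1+(t_i-1)/p)$. This is unbiased and has modulus at most one.

Otherwise $\alpha=\xi_0/\xi_p$. Define $t[s]=\xi^{-1}(\xi(t)-\xi_0+s)$ and

$$\mathcal E=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=\xi_p}\ \prod_{i\in S}\Big(1+\frac{t_i[s]-1}p\Big)\frac{2\xi_0\,\tau^{(\xi_0-s)/\xi_p}}{s^2-\xi_0^2}\,ds.$$

On this line, the product has modulus at most one and $|s^2-\xi_0^2|\ge c^2+(\operatorname{Im}s)^2$. This proves the first bound.

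Taking expectations replaces the product by $\prod_{i\le n}t_i[s]$, which is holomorphic and bounded by one for $\operatorname{Re}s\ge0$. Move the contour to the imaginary axis. The residue at $\xi_0$ is $\prod_it_i$. The remaining integral is at most

$$\frac{\tau^\alpha}{2\pi}\int_{\mathbb R}\frac{2\xi_0\,du}{u^2+\xi_0^2}=\tau^\alpha.\qquad\square$$

**Proposition 1.** *For every pairwise template there is an estimator such that, for every $\kappa$-informative network, every $\theta\in\Theta$ and every $p\in(0,1]$,*

$$E|\hat\theta-\theta|^2\le C\,(pN_e)^{-\alpha}.$$

**Proof.** We may assume $pN_e\ge1$. Use the balanced rates

$$K_v^{ab}=e^{\langle\theta,D_{v0}^{ab}\rangle/2}\prod_{w\sim v}t_{vw}^{ab},\qquad t_{vw}^{ab}=e^{(\langle\theta,D_{vw}^{ab}\rangle-J)/2}.$$

Since $J>J_0$, all factors $t_{vw}^{ab}$ lie in one disk $\mathbb B$ as in Lemma 2, for $\theta$ in a complex neighborhood of $\Theta$. Hence $L_v=\sum_bK_v^{y_vb}$ is bounded there, whatever the degree. By Cauchy's estimate, $\Psi_v=2\nabla L_v$ is bounded on a smaller neighborhood.

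Estimate $\sum_vL_v$ by

$$\hat L=\frac1p\sum_{v\in S}\sum_be^{\langle\theta,D_{v0}^{y_vb}\rangle/2}\ \mathcal E\big((t_{vw}^{y_vb})_{w\in S,\,w\sim v}\big).$$

Given the labels, its bias is at most $CN\tau^\alpha$. Changing whether $w$ is sampled changes $\hat L$ by at most $C(1+d_w)\tau^{\alpha-1}/p$. The Efron–Stein inequality therefore bounds its variance by $CN^2\tau^{2\alpha-2}/(pN_e)$.

Choose $\tau=(pN_e)^{-1/2}$. The mean squared error of $\hat L$ is then at most $CN^2(pN_e)^{-\alpha}$ pointwise. Cauchy's formula transfers this bound to $\hat\Psi=2\nabla\hat L$, and Lemma 1 applies. □

In particular, any fixed $p>0$ gives consistency whenever $N_e\to\infty$. If degrees have a bounded second moment, any fixed $p>(1-e^{-J_0})/2$ gives error $O(1/N)$. Sampling half the nodes always meets this condition.

### 3.2 The Consistency Threshold

This subsection and the next concern the benchmark model. Fix a parameter with $\beta=\beta_{\max}$ and with $h_1$ interior to its range. Put $\rho=e^{-2\beta}$ and $\lambda=e^{2h_1}$.

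Suppose a node with attribute 1 has $n_1$ neighbors frozen at $+1$ and $n_2$ frozen at $-1$. Its label odds are $\lambda\rho^{n_2-n_1}$. Any distribution of $n=(n_1,n_2)$ therefore gives joint weights of the form

$$P(+,n)\propto\lambda F_n\rho^{n_2},\qquad P(-,n)\propto F_n\rho^{n_1}. \tag{3}$$

For a real power series $F=\sum_nF_nz_1^{n_1}z_2^{n_2}$, write $|n|=n_1+n_2$ and define

$$\|F\|=\sum_n|F_n|\,\rho^{\min(n_1,n_2)}(1+|n|)\,e^{|n|/\log N},$$

$$F^+(\zeta)=F\big(\bar p+p\zeta_1,\ \rho(\bar p+p\zeta_2)\big),\qquad F^-(\zeta)=F\big(\rho(\bar p+p\zeta_1),\ \bar p+p\zeta_2\big).$$

The norm is submultiplicative, and it bounds the coefficient $\ell^1$ norms $\|F^\pm\|_1$. Up to normalization, the coefficients of $(\lambda F^+,F^-)$ give the law of the label and the two *sampled* neighbor counts.

Fix $r\in(0,1)$ and let $\Gamma_n=r^{|n|}\rho^{-\min(n_1,n_2)}$. Given a series $U$, let $|U|$ have coefficients $|U_n|$. For $L\ge1$ and small $\delta>0$, put

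$$F_0=L(1+z_1)+\Gamma,\qquad F=\frac{F_0}{1-\delta|U|},\qquad\tilde F=(1+\delta U)F,\qquad\tilde\lambda=\frac\lambda{1+\delta}.$$

Both $F$ and $\tilde F$ dominate $F_0$ coefficientwise, so both are nonnegative. The measures $(\tilde\lambda\tilde F^+,\tilde F^-)$ and $(\lambda F^+,F^-)$ differ by

$$\delta\,\big(\tilde\lambda F^+(U^+-1),\ F^-U^-\big). \tag{4}$$

A series with $U^+\approx1$ and $U^-\approx0$ therefore hides a change of order $\delta$ in $h_1$. Let $H^2$ be the squared Hellinger distance between the two measures, that is, the sum of squared differences of the square roots of their masses. The next lemma realizes the construction with actual networks (see the appendix).

**Lemma 3.** *Fix $r,\varepsilon\in(0,1)$. There are constants $L,c_0$ with the following property. If*

$$1/\log N\le p\le1/2,\qquad\delta(1+\|U\|)\le c_0,\qquad NH^2\le c_0,$$

*then $\mathcal R(N,p',\Delta)\ge c\delta^2$ for all $p'\le(1-\varepsilon)p$ and $\Delta\ge\log^3N$.*

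**Proposition 2.** *Fix $\varepsilon>0$ and let $\log^3N\le\Delta\le N^{1-\varepsilon}$. In the benchmark model, uniformly in $p\in(0,1]$,*

$$cN^{-Cp}\le\mathcal R(N,p,\Delta)\le CN^{-cp}.$$

*Thus uniformly consistent learning is possible if and only if $p\log N\to\infty$.*

**Proof.** For $p\ge1/\log N$, the upper bound follows from Proposition 1 and $\alpha\ge p$. For smaller $p$ it is trivial.

For the lower bound, take $r=1/2$ and first let $1/\log N\le p\le p_0$, where $p_0\le1/4$ is a small constant. Put

$$k=16p\log N,\qquad a(w)=(1-w)^4e^{-k\xi(w)},\qquad A(z)=a(\bar pz).$$

We need three properties of $A$.

1. The functions $a,a',a''$ are bounded by $C(1+k)^2$ on the unit disk. Parseval's identity and Cauchy–Schwarz give $\sum_j(1+j)|a_j|\le C(1+k)^2$. Since $\bar pe^{1/\log N}\le1$, we get $\|A\|\le C(1+k)^2$.
2. Write $1/A=\sum_jb_jz^j$. Cauchy's estimate on $|z|=\rho^{1/4}$ gives $|b_j|\le Ce^{Ck}\rho^{-j/4}$.
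3. For $|\zeta|\le2$, the point $\bar p(\bar p+p\zeta)$ lies in the disk with diameter $[1-4p,1]$, where $\operatorname{Re}\xi\ge1/(4p)$. Hence $\|A(\bar p+p\zeta)\|_1\le32e^{-k/(4p)}$.

Split the formal identity

$$1=A(z_1)A(z_2)\sum_{i,j}b_ib_jz_1^iz_2^j$$

into the terms with $i\ge j$ and those with $i<j$. Call the first part $U$. With $A_j=1-A\sum_{i<j}b_iz^i$, we have

$$U=A(z_2)\sum_jb_jz_2^jA_j(z_1),\qquad1-U=A(z_1)\sum_jb_jz_1^jA_{j+1}(z_2).$$

The series $A_j$ has no term of degree below $j$. Every monomial in the $j$th summand therefore receives the factor $\rho^j$ in the norm. By properties 1 and 2, each sum has norm at most

$$Ce^{Ck}\sum_j(1+j)^3e^{2j/\log N}\rho^{j/2}\le Ce^{Ck}.$$

Consequently $\|U\|\le CN^{Cp}$. By property 3, if $p_0$ is small enough,

$$\|U^+-1\|_1+\|U^-\|_1\le Ce^{Ck-k/(4p)}\le CN^{-2}.$$

Take $\delta=c_0/(1+\|U\|)$. Since $H^2$ is at most the $\ell^1$ norm of (4), we have $NH^2\to0$. Lemma 3 gives risk at least $cN^{-Cp}$ at every rate $p'\le p/2$.

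For a given $p'\le p_0/2$, apply this with $p=\max\{2p',1/\log N\}$. For larger $p'$, use $\mathcal R\ge c/N$. □

### 3.3 The Critical Sampling Rate

Put $p_c=(1-e^{-2\beta_{\max}})/2$. Proving that this rate is critical requires a finer bound on $H^2$, one that accounts for rare neighbor counts. Let

$$\mathcal S=\{s\in[0,\infty)^2:\ s_1\le1,\ (\bar p+ps_1)(\bar p+ps_2)\le1\},$$

and let $\mathcal K$ be the compact set of $\zeta\in\mathbb C^2$ with $(|\zeta_1|^2,|\zeta_2|^2)\in\mathcal S$. Write $B_n(i)$ for the Binomial$(n,p)$ mass at $i$.

**Lemma 4.** *Fix $0<p<p_c$.*

*(i) The function $g(\zeta)=\bar p+p\zeta_1-\rho(\bar p+p\zeta_2)$ has positive real part on $\mathcal K$.*

*(ii) For every pair $i=(i_1,i_2)$ of nonnegative integers there are $s\in\mathcal S$ and integers $n_2\le n_1\le|i|/p+1$ such that*

$$B_{n_1}(i_1)B_{n_2}(i_2)\,s_1^{i_1}s_2^{i_2}\ge c(1+|i|)^{-2}.$$

**Proposition 3.** *In the benchmark model, fix $p$ and let $\log^3N\le\Delta\le N^{o(1)}$. If $p\ge p_c$, then $\mathcal R=N^{-1+o(1)}$. If $p<p_c$, then $\mathcal R\ge N^{-1+\eta}$ for some $\eta>0$.*

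**Proof.** The first claim follows from $\mathcal R\ge c/N$ and Proposition 1 with $J\downarrow J_0$.

For the second, it suffices to verify the hypotheses of Lemma 3 at each fixed $p<p_c$, since any subcritical rate lies below another one. By Lemma 4(i), there is $R>1$ such that $g(R\mathcal K)$ lies in a closed rectangle $\mathcal Z$ within the open right half-plane. Take $\mathcal Z$ symmetric about the real axis, and choose $r<1$ with $Rr^{1/p}>1$.

Runge's theorem says that a function holomorphic near a compact plane set with connected complement is a uniform limit of polynomials on that set. It gives a real polynomial $u$ with $|u-1|\le1/10$ on $\mathcal Z$ and $|u|\le1/10$ on $-\mathcal Z$. The polynomial

$$u_k=\sum_{j>k}\binom{2k+1}ju^j(1-u)^{2k+1-j}$$

reduces both errors to at most $2^{-k}$. Set $U=u_k(z_1-z_2)$. By submultiplicativity, $1+\|U\|\le e^{C_1k}$ for $k\ge1$. Take $\delta=c_0e^{-C_1k}$.

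We now bound $H^2$. Coefficientwise, $\Gamma\le F_0\le C\Gamma$, and $\Gamma_{m+n}\ge\Gamma_m\Gamma_n$. Hence $F_0\ge c\Gamma_nz^nF_0$ for every $n$, and the same holds for $F$.

Given $i$, take $n,s$ from Lemma 4(ii). Since $n_2\le n_1$, we have $\Gamma_n\rho^{n_2}=r^{|n|}$. Substitution into $F^+$ yields

$$F_j^+\ge c\,r^{|n|}B_{n_1}(i_1)B_{n_2}(i_2)\,F_{j-i}^+\qquad\text{for all }j.$$

In the norm $\|f\|_\chi^2=\sum_j|f_j|^2/F_j^+$, it follows that

$$\|\zeta^iF^+\|_\chi\le C(1+|i|)\,r^{-|i|/p}s^{i/2}.$$

On the other hand, $|U^+-1|\le2^{-k}$ on $R\mathcal K$. By Cauchy's estimate, its $i$th coefficient has modulus at most $2^{-k}R^{-|i|}s^{-i/2}$. Summing over $i$ gives

$$\|F^+(U^+-1)\|_\chi\le C2^{-k}\sum_i(1+|i|)(Rr^{1/p})^{-|i|}\le C2^{-k}.$$

Exchanging the coordinates gives the same bound for $F^-U^-$, in the norm weighted by $F^-$. Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$, equation (4) implies $H^2\le C_2\delta^24^{-k}$.

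Choose the least $k$ with $C_2\delta^24^{-k}\le c_0/N$. Then $k\asymp\log N$ and $\delta^2\asymp4^k/N$. Lemma 3 completes the proof. □

### 3.4 Bounded Degrees

With a fixed degree bound, a polynomially small fraction of the network suffices, and we can determine the risk up to constants.

Let $G_0$ contain one isolated node and one isolated edge for each choice of attributes. Call a template *regular* if:

- its parameters are identifiable on $G_0$, and $\dim\Theta>|\mathcal X|\binom{|\mathcal Y|}2$;
- its edge potential $\psi_{ab}=e^{\langle\theta,\phi_2\rangle}$ does not involve attributes;
- at some interior $\theta$, the matrix $\psi$ is invertible and $\psi\lambda_x$ has distinct entries for some $x$, where $\lambda_{xa}=e^{\langle\theta,\phi_1(x,a)\rangle}$.

The benchmark model is regular. So is the ordinary Ising model with unknown interaction and field.

A *pattern* is a tree with attributes and labels, up to isomorphism. For a forest $G$, let $m_\theta(G)$ list the expected number of copies of each pattern with at most $d+1$ nodes. The key fact is that these counts obey almost no linear constraints.

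**Lemma 5.** *Fix $d\ge2$ and a parameter as in the last regularity condition. As $G$ ranges over forests of maximum degree at most $2d$, the vectors $m_\theta(G)$ span a space of codimension at most $|\mathcal X|\binom{|\mathcal Y|}2$.*

**Lemma 6.** *Fix forests $G_1,\dots,G_l$ with $s$ nodes each. Fix a smooth curve $(\theta(t),\pi(t))$, with $\pi(t)$ a positive probability vector, along which $\sum_i\pi_im_\theta(G_i)$ is constant. Form a population from $\lfloor N/s\rfloor$ independent forests drawn from $\pi(t)$, pad it with isolated nodes, and draw labels using $\theta(t)$. For $p\le1/2$ and small $|t|$, the samples at $0$ and $t$ are within total variation distance*

$$C|t|\big(1+\sqrt{Np^{d+2}}\big).$$

**Proposition 4.** *For a regular template and fixed $d\ge2$, uniformly in $p\in(0,1]$,*

$$\mathcal R(N,p,2d)\asymp\min\Big\{1,\frac1{Np^{d+2}}\Big\}.$$

*The upper bound holds for every pairwise template.*

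**Proof.** *Upper bound.* Put $g_w=\langle\theta,D_{vw}^{ab}\rangle$, and pad this list with zeros to length $2d$. Define $K_v^{ab}$ as $e^{\langle\theta,D_{v0}^{ab}\rangle/2}$ times the average of $\prod_{w\in A}e^{g_w}$ over all $d$-element subsets $A$. Replacing $A$ by its complement shows that these rates are balanced. Expanding,

$$K_v^{ab}=e^{\langle\theta,D_{v0}^{ab}\rangle/2}\sum_{|I|\le d}\frac{\binom d{|I|}}{\binom{2d}{|I|}}\prod_{w\in I}(e^{g_w}-1),$$

where $I$ ranges over sets of actual neighbors.

Thus $\Psi$ is a sum of $O(N)$ bounded terms, each determined by a star with at most $d+2$ nodes. Form $\hat\Psi$ by keeping the fully sampled terms and dividing each by its inclusion probability. Given the labels, this is unbiased. Each star meets only $O(1)$ others, so the variance is at most $CNp^{-(d+2)}$. Apply Lemma 1.

*Lower bound.* For $p>1/2$, use $\mathcal R\ge c/N$. Otherwise, choose finitely many forests spanning the space in Lemma 5, including the empty forest and $G_0$. Turn each into a *block* by adding a copy of $G_0$ and padding to a common size $s$ with isolated nodes of one attribute.

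The blocks span the same space. Indeed, let $o$ be the vector of a padding node. Differences of blocks give $m_\theta(G)-|G|o$ for every listed $G$, including $G_0$. Subtracting this vector for $G_0$ from the block of the empty forest gives $so$.

Choose blocks $G_1,\dots,G_l$ whose vectors form a basis. They remain independent for nearby parameters. For such parameters and positive weights, consider

$$(\theta,\pi)\longmapsto\sum_i\pi_im_\theta(G_i).$$

By Lemma 5 and regularity, the domain has larger dimension than the target. At a point of maximal rank, the constant rank theorem gives a smooth curve with nonzero velocity on which the map is constant. Independence of the block vectors forces $\dot\theta(0)\ne0$. The one-node counts sum to $s\sum_i\pi_i$, so we may rescale to have $\sum_i\pi_i=1$ along the curve.

Every resulting population is informative for small $\kappa$, because every block contains $G_0$. Apply Lemma 6 with $t=c/(1+\sqrt{Np^{d+2}})$. The two sample laws are within total variation $1/2$, while the parameters differ by order $t$. Le Cam's two-point argument gives risk at least $ct^2$. □

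## 4 Illustration

Xiang and Neville simulate the benchmark model with $2\beta=0.1$ and $2\beta=0.3$. Taking these as the largest admissible interactions, the critical sampling rates are about $4.8\%$ and $13.0\%$. A $5\%$ sample is therefore supercritical in the first case. In the second it is subcritical, and Proposition 1 guarantees error $O(N_e^{-0.35})$.

If degrees are at most ten, Proposition 4 puts the consistency threshold at $N^{6/7}$ sampled nodes. Complete neighborhoods of degree-ten nodes begin to appear only at $N^{10/11}$.

These are worst-case asymptotic statements. Particular populations can be easier.

## 5 Related Work

Shalizi and Rinaldo (2013) characterize when dependent exponential families are preserved by sampling. Chandrasekhar and Lewis study the resulting biases in econometrics. Atchadé (2011) bounds pseudolikelihood error in terms of the dependence between observed and missing nodes. Our results allow most neighbors of a typical sampled node to be missing.

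The closest estimator is that of Goel, Kane and Klivans (2019), who learn Ising models from independent samples with missing entries. The unbiased product in the first case of Lemma 2 is their device. Their sample bound is exponential in the largest total interaction at a node, whereas Proposition 1 is governed by the interaction on a single edge. Jayakumar et al. (2026) learn Ising models from low-order moments. Their concern is computation, and their moments cover all the variables of the model.

Balanced rates give time-invariance estimating equations (Baddeley, 2000). Those in Proposition 1 are a degree-damped form of minimum probability flow (Sohl-Dickstein et al., 2011). Using conditional centering in place of mixing follows Comets and Janžura (1998) and Chatterjee (2007).

The analytic continuation in Lemma 2 follows work on lossy population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017). The latter authors find a transition at erasure probability $1/2$ for estimating a point mass. Our lower bounds face an additional constraint: both hypotheses must obey the conditional laws of a Markov network. This leads to the two-variable separation problem in (4), and to a threshold that depends on the interaction.

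Klusowski and Wu (2018) determine minimax rates for counting motifs under node sampling, using inverse-probability weights and matched subgraph counts. Proposition 4 follows that strategy. Lemma 5 is needed because labeled counts are generated by the model and cannot be chosen freely. Its use of formal linear combinations of graphs comes from the theory of graph homomorphisms (Lovász, 2012).

## 6 Conclusion

The parameters of a pairwise relational Markov network can be learned from an induced sample of an unknown population, without projectivity or weak dependence. For the benchmark model we found the consistency threshold, the critical rate for near-parametric accuracy, and the minimax rate under an even degree bound.

The exact polynomial exponent below $p_c$ remains undetermined. So does the rate for odd degree bounds, which Proposition 4 brackets between two consecutive powers of $p$. The lower bounds for growing degrees are proved only for the benchmark model. All results assume uniform node sampling at a known rate.

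## References

Y. Atchadé. Estimation of network structures from partially observed Markov random fields. arXiv:1108.2835, 2011.

A. Baddeley. Time-invariance estimating equations. *Bernoulli*, 2000.

A. Chandrasekhar and R. Lewis. Econometrics of sampled networks. Working paper.

S. Chatterjee. Estimation in spin glasses: a first step. *Annals of Statistics*, 2007.

F. Comets and M. Janžura. A central limit theorem for conditionally centred random fields with an application to Markov fields. *Journal of Applied Probability*, 1998.

S. Goel, D. Kane and A. Klivans. Learning Ising models with independent failures. *COLT*, 2019.

A. Jayakumar, S. Shukla, M. Vuffray, A. Lokhov and S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.

J. Klusowski and Y. Wu. Counting motifs with graph sampling. *COLT*, 2018.

L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

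A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

C. Shalizi and A. Rinaldo. Consistency under sampling of exponential random graph models. *Annals of Statistics*, 2013.

J. Sohl-Dickstein, P. Battaglino and M. DeWeese. Minimum probability flow learning. *ICML*, 2011.

R. Xiang and J. Neville. Relational learning with one network: an asymptotic analysis. *AISTATS*, 2011.

## A Appendix

### A.1 Proofs for Growing Degrees

**Proof of Lemma 3.** The two hypotheses use $(F,\lambda)$ and $(\tilde F,\tilde\lambda)$, with the same $\beta$ and $h_2$. Their values of $h_1$ differ by $\frac12\log(1+\delta)$. Under either hypothesis, let $\nu$ be the marginal law of $n$ in (3).

The norm $\|\Gamma\|$ is bounded for large $N$. Given $L$, a small enough $c_0$ puts both $F$ and $\tilde F$ within norm one of $F_0$, and keeps both parameters in $\Theta$. Hence, for any fixed $\eta_0>0$, a large enough $L$ ensures

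$$\nu(0,0),\ \nu(1,0)\ge\tfrac14,\qquad\sum_{n\ne(1,0)}|n|\,\nu(n)\le\eta_0,\qquad\nu\{|n|>2\log^2N\}\le CN^{-2}.$$

*The population.* Put $N_0=\lfloor N/4\rfloor$ and $M=\lfloor N/\log^2N\rfloor$.

- Create $M$ positive hubs and $M$ negative hubs, all with attribute 2.
- Create $N_0$ probes with attribute 1. Each independently draws $n\sim\nu$ and links to uniformly chosen sets of $n_1$ positive and $n_2$ negative hubs. Probes with $n=(1,0)$ are the *leaves* of the positive hubs.
- Give each negative hub $\lfloor N_0/M\rfloor$ leaves with attribute 2.
- Give the remaining nodes attribute 2. Pair about half of them into isolated edges and leave the rest isolated.

By Chernoff bounds and the tail bound on $\nu$, the following hold with probability $1-o(1)$. Every hub has between $N_0/(8M)$ and $2N_0/M$ leaves, and at most $2\eta_0N_0/M$ other neighbors. At least $N_0/8$ probes are isolated. Every probe has degree at most $2\log^2N$.

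On this event the mean degree is bounded and the maximum degree is below $\log^3N$. The isolated nodes and edges make the network $\kappa$-informative for an absolute constant $\kappa$.

*Freezing the hubs.* Sum out the leaves of one hub, conditionally on all other labels. Each leaf adds

$$\log\frac{\cosh(h_x+\beta)}{\cosh(h_x-\beta)}$$

to the hub's log odds. This is at least $c$ for $x=1$ and at most $-c$ for $x=2$. Every other neighbor contributes at most $2\beta$ in absolute value. For small $\eta_0$, a hub therefore has the wrong sign with probability at most $e^{-c\log^2N}$. At a cost of $o(1)$ in total variation, we may freeze all hubs at their intended signs. The probes then follow (3) independently.

*Comparing the samples.* Reveal every non-hub node, together with exactly $\lceil pM\rceil$ uniformly chosen hubs of each sign. Reveal their roles, labels and mutual links. A sample at any rate $p'\le(1-\varepsilon)p$ can be simulated from these data, except with probability $o(1)$.

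Only the probes distinguish the hypotheses. Given its two observed neighbor counts, a probe's observed neighbors are uniformly distributed. Its label and those counts are therefore sufficient.

Given $n$, the counts are independent hypergeometric variables. For $|n|\le2\log^2N$, comparison of falling factorials shows that their masses equal the binomial masses times

$$1+O\Big(\frac{\log^4N}{pM}\Big)=1+O\Big(\frac{\log^7N}N\Big).$$

The squared Hellinger error per probe is thus $o(1/N)$. Larger values of $|n|$ occur anywhere with probability $o(1)$. Replacing all counts by binomial ones therefore costs $o(1)$ in total variation.

We are left with $N_0$ independent draws from one of the two normalized measures in Section 3.2. Their unnormalized masses are at least one, so normalization increases $H^2$ by at most a factor of four. For small $c_0$, the two experiments are within total variation $1/2$. Under one of the hypotheses, any estimator consequently errs by at least $c\delta$, on a network in the class, with probability at least $1/4-o(1)$. □

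**Proof of Lemma 4.** (i) Define $m(t)=\bar p+|t-\bar p|^2/p$, so that $m(\bar p+p\zeta)=\bar p+p|\zeta|^2$ and $m(t)\ge m(\operatorname{Re}t)$. Put $a=1-2p$, which exceeds $\rho$. For $u\ge0$, expansion gives

$$m(a(1+u))\,m(1+u)=1+4pu+u^2\Big[\Big(\frac{au}p-2p\Big)^2+\frac{1+a^2}p-4a-4p^2\Big]\ge1.$$

The inequality holds because $p\le1/2$ implies $(1+a^2)/p-4a\ge2(1-a)^2=8p^2$.

Let $\zeta\in\mathcal K$ and $t_j=\operatorname{Re}(\bar p+p\zeta_j)$. Since $|\zeta_1|\le1$, we can write $t_1=a(1+u)$ with $u\ge0$. If $\operatorname{Re}g(\zeta)\le0$, then $t_2\ge t_1/\rho>1+u$. As $m$ is strictly increasing on $[1,\infty)$, this gives $m(t_1)m(t_2)>1$, contrary to $\zeta\in\mathcal K$.

(ii) If $i_1\ge i_2$, take $s=(1,1)$ and $n_j=\lfloor i_j/p\rfloor$. Then $i_j$ is a mode of Binomial$(n_j,p)$, so its mass is at least $1/(n_j+1)$.

If $i_1<i_2$, let $n_1=n_2=n$ be the least integer above $i_2$ for which

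$$\Pi=(1-i_1/n)(1-i_2/n)\ge\bar p^2.$$

Then $n\le\lceil i_2/p\rceil$, and minimality gives $\Pi\le\bar p^2+2/n$. Define $s_j\ge0$ by $\bar p+ps_j=\bar p/(1-i_j/n)$. The first factor of $\Pi$ is the larger one, so it is at least $\bar p$. Hence $s\in\mathcal S$.

With $0^0=1$, the ratio $B_n(i_j)s_j^{i_j}/(\bar p+ps_j)^n$ is the modal mass of Binomial$(n,i_j/n)$. The product in the lemma is therefore at least

$$(n+1)^{-2}(\bar p^2/\Pi)^n\ge(n+1)^{-2}e^{-2/\bar p^2}.\qquad\square$$

### A.2 Proofs for Bounded Degrees

**Proof of Lemma 5.** Write $W(y)$ for the unnormalized weight of a labeling. A *branch* is either empty or a rooted tree with attributes in which every node has at most $2d-1$ children. Work in the space of finite formal linear combinations of branches. Define these linear forms:

- $\omega_\emptyset$ is the coefficient of the empty branch.
- For a nonempty rooted pattern $R$, $\omega_R$ sums over labelings the product of $W(y)$ and the number of copies of $R$ at the root. It vanishes on the empty branch.
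- $\ell_a=\omega_\emptyset+\sum_{x,b}\psi_{ab}\,\omega_{(x,b)}$ is the message sent to a parent labeled $a$.

Let $[B_1,\dots,B_k]_x$ join the branches to a new root with attribute $x$, extended multilinearly. If $R$ has root $(x,a)$ and child subtrees $R_1,\dots,R_i$, with $i\le k$, then

$$\omega_R([B,\dots,B]_x)=C_{R,k}\,\ell_a(B)^{k-i}\prod_{j=1}^i\omega_{R_j}(B),\qquad C_{R,k}>0. \tag{5}$$

Each polynomial identity below involves finitely many forms. We treat a basis of their span as independent variables.

*Step 1: the messages are independent.* Let $\mathcal M$ be the space of vectors $(\ell_a(B))_a$. It contains the all-ones vector. It is closed under $(u,v)\mapsto\psi\operatorname{diag}(\lambda_x)(u\circ v)$, where $\circ$ is the entrywise product. The invertible matrix $\psi\operatorname{diag}(\lambda_x)$ thus maps $\mathcal M$ onto itself, so $\mathcal M$ is closed under entrywise products. It contains a vector $\psi\lambda_x$ with distinct entries, whose powers span $\mathbb R^{\mathcal Y}$.

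*Step 2: the forms $\omega_R$ with $0\le|R|\le d$ are independent.* We use induction on the size, starting from $\omega_\emptyset\ne0$. Suppose the claim holds through size $s\le d-1$, and take a linear relation through size $s+1$. Evaluation at the empty branch removes $\omega_\emptyset$. Evaluation at $[B,\dots,B]_x$, with $k=2d-1$ entries, gives

$$\sum_a\ell_a^{k-s}P_a=0,$$

where each $P_a$ is homogeneous of degree $s$. Since $2(k-s)>k$, no monomial of degree $k$ is divisible by two of the powers $\ell_a^{k-s}$. Hence every $P_a$ vanishes.

For fixed $a$, the form $\ell_a$ and the forms $\omega_R$ with $1\le|R|\le s$ are independent. Distinct patterns give distinct monomials in (5). All coefficients of the relation are therefore zero.

*Step 3: counting the constraints.* Let $f$ be a linear combination of pattern counts through size $d+1$ whose expectation vanishes on every forest of maximum degree at most $2d$. On the tree $[B_1,\dots,B_{2d}]_x$, define

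$$\Sigma_{xa}(B_1,\dots,B_{2d})=\sum_{y:\,y_{\rm root}=a}W(y)f(y).$$

These extend to symmetric multilinear forms with $\sum_a\Sigma_{xa}=0$.

Evaluate them with all arguments equal. Patterns containing the root contribute terms (5) with $i\le d$. Patterns inside one branch contribute $2d\,\lambda_{xa}\ell_a^{2d-1}\eta_a$, where the linear form $\eta_a$ is defined by

$$\eta_a(B)=\sum_y\psi_{a,y_{\rm root}}W(y)f(y)$$

on nonempty branches and is zero on the empty one. Thus $\Sigma_{xa}(B,\dots,B)=\ell_a^dP_{xa}$, with $P_{xa}$ homogeneous of degree $d$.

The only monomial of degree $2d$ divisible by both $\ell_a^d$ and $\ell_b^d$ is their product. Consequently,

$$P_{xa}=\sum_{b\ne a}\gamma_{xab}\,\ell_b^d,\qquad\gamma_{xab}=-\gamma_{xba}.$$

The map $f\mapsto\gamma$ is linear, and its target has dimension $|\mathcal X|\binom{|\mathcal Y|}2$. It remains to show that it is injective.

If $\gamma=0$, polarization gives $\Sigma_{xa}=0$ identically. Every nonempty branch has the form $[B_1,\dots,B_{2d-1},\emptyset]_x$, so all $\eta_a$ vanish. Then $P_{xa}$ contains only the contributions of (5). By Step 2, these are distinct monomials in independent variables. All coefficients of $f$ are therefore zero. □

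**Proof of Lemma 6.** The fewer than $s$ padding nodes contribute at most $C|t|$, so we ignore them. Put $M=\lfloor N/s\rfloor$. The sample is described by its number of components of each pattern. This vector is a sum $X_1+\dots+X_M$ of i.i.d. contributions with a fixed finite support.

Let $\nu_t(z)=P(X_1=z)$, and let $|z|$ be the number of nodes represented by $z$. Then $|\dot\nu_t(z)|\le Cp^{|z|}$.

Let $\mu_R$ be the expected number of components of pattern $R$ in $X_1$. A subtree $A$ with outer neighbors $\partial A$ becomes a component with probability

$$\sum_{I\subseteq\partial A}(-1)^{|I|}p^{|A\cup I|}.$$

Grouping by $A\cup I$ expresses $\mu_R$ as a combination of expected counts of patterns $R'$ with $|R'|\ge|R|$. The coefficients are fixed multiples of $p^{|R'|}$. Counts through size $d+1$ do not depend on $t$, so

$$|\dot\mu_R|\le Cp^{\max(|R|,\,d+2)}. \tag{6}$$

Next we use the standard Bernoulli-part smoothing argument. Let $e_R$ be the unit vector for a pattern that can occur. Both $0$ and $e_R$ have probability at least $cp^{|R|}$ under $\nu_t$. Each $X_j$ can thus be generated so that, with probability $cp^{|R|}$, it is a fair choice between them. Shifting Binomial$(n,1/2)$ by one changes its law by $O((n+1)^{-1/2})$ in total variation. Averaging over $n$, a shift by $e_R$ changes the law of any sum of at least $M/3$ terms by at most

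$$C(Mp^{|R|})^{-1/2}. \tag{7}$$

For $|f|\le1$ and $Y=X_2+\dots+X_M$,

$$\frac d{dt}Ef(X_1+Y)=M\sum_z\dot\nu_t(z)\,Ef(Y+z).$$

Put $\nabla_Rf(u)=f(u+e_R)-f(u)$. Expand the shift by $z$ as a product of operators $1+\nabla_R$, one for each component of $z$.

- The terms with no difference sum to zero.
- The terms with one difference sum to $M\sum_R\dot\mu_R\,E\nabla_Rf(Y)$. By (6) and (7), this is $O(\sqrt{Np^{d+2}})$.
- For a term containing $\nabla_R\nabla_{R'}$, split $Y$ into two independent halves and apply (7) to each. Bound each further difference by two. The term is at most $CMp^{|z|}(Mp^{|R|})^{-1/2}(Mp^{|R'|})^{-1/2}\le C$.

Integrating in $t$ proves the lemma. □
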